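# Mean Field Games of arrival in the weak noise limit: a ray theory and the worst-seat rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic Mean Field Games in which Brownian agents start in a compact part of a domain and must reach its boundary. Their waiting and arrival costs depend on the fraction that has already arrived. Without noise, many agents may arrive together, and the game is ill defined. For bounded continuous costs, with a waiting cost that is eventually bounded away from zero, and for a class of quorum costs, we prove that every weak noise limit is an equilibrium of a deterministic game in which tied agents all pay for the worst of the tied ranks. This equilibrium is unique for *every* bounded continuous rank cost, provided the initial distances have no atoms and the waiting cost is continuous and does not increase with the fraction arrived. It is also unique for the seminar problem with a generic rank cost, when the initial distances fill an interval. The control effort has an explicit anomalous part, and for some smooth data the limit is not a Nash equilibrium of the noiseless game with random tie-breaking.

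## I. Introduction

A Mean Field Game [1,2] describes a continuum of agents through a forward equation for their density $m$ and a backward equation for their value function $u$. Here each agent follows $dX=a\,dt+\sigma\,dW$ in a domain $\Omega\subset\mathbb R^d$ until the time $\tau$ at which it reaches the boundary. It minimises the expectation of $\frac12\int_0^\tau|a|^2dt+c(\tau)$. The Fokker-Planck and Hamilton-Jacobi-Bellman equations are

$$\partial_tm-\nabla\!\cdot(m\nabla u)-\tfrac{\sigma^2}{2}\Delta m=0,\qquad \partial_tu-\tfrac12|\nabla u|^2+\tfrac{\sigma^2}{2}\Delta u=0,\tag{1}$$

with $m=0$ and $u=c(t)$ on $\partial\Omega$. They are coupled through the fraction $N(t)=1-\int m(t,x)\,dx$ of agents that have arrived:

$$c(t)=\int_0^tk(s,N(s))\,ds+R(t,N(t)).\tag{2}$$

We call $k$ the waiting cost, and $R(t,q)$ the cost of the *seat* given to the agent of rank $q$. The seminar problem of Guéant, Lasry and Lions [3] has $R=0$ and a waiting cost that jumps when a quorum is met.

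At $\sigma=0$ the agents follow rays, which may focus so that a positive fraction arrives in a single *rush*. Ranks and quorums then lose their meaning. Swiecicki, Gobron and Ullmo [4] pointed this out for the seminar problem, and used Laplace's method to see how noise resolves it in a corridor. Bonnemain and Ullmo [5] built a WKB approximation of the Fokker-Planck equation with a prescribed drift. They proposed as a programme a ray theory of the *coupled* system at small non-zero noise.

Our goal is to carry out this programme, at leading order, for the games (1)–(2). Under the assumptions of Section II A we find the following.

* In every weak noise limit, each member of a rush pays for the worst seat distributed in that rush (Theorem 1). The advantage of the better seats is spent in control effort, although the noise tends to zero.
* In two broad regimes this rule has exactly one solution (Theorem 2). Neither regime requires a monotone seat cost or a potential structure.
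* The selected limit can fail to be an equilibrium of the noiseless game in which tied seats are drawn by lot (Propositions 4 and 6).

At fixed noise, games with absorption are treated in [6,7]. Vanishing viscosity rates are known for couplings that keep their meaning at $\sigma=0$ [8,9]. Selection by a vanishing *common* noise is known for a linear-quadratic game and for finite-state potential games [10,11]. Noiseless timing games with non-monotone rank payoffs and rushes are the subject of [12,13], where ties are resolved by averaging.

The closest work is that of Bayraktar, Cvitanić and Zhang [14] on a half-line with monotone rank rewards. For identical players they find the equilibrium explicitly. They observe that its value tends to the reward of the last player when effort becomes free (their Proposition 3.1), which is a precursor of the worst-seat rule. We know of no earlier determination of the weak noise limit for heterogeneous agents with non-monotone rank costs.

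Section II states the construction and the results without proofs. Section III derives them and extends the worst-seat rule to general running costs. Section IV, which can be read before the proofs, treats two examples and then the seminar problem. We conclude in Section V. Two appendices deal with first passage times and with existence.

## II. Ray construction of the weak noise limit

### A. Setting

The set $\Omega$ is open. Its complement, the room, is non-empty and is the closure of its interior. Let $\ell(x)$ be the distance from $x$ to the room, and put $z(x)=\ell(x)^2/2$ and $\varepsilon=\sigma^2$.

The initial laws $m_0^\sigma$ are carried by a fixed compact set $\mathcal K\subset\Omega$ and converge weakly to $m_0$. This covers truncated Gaussians of vanishing width. We write $Z(q)$ for the quantile function of $z(x)$ under $m_0$, extended to $q=0,1$ by one-sided limits. It is continuous when the support of the initial distances is an interval or a point.

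The function $R$ is bounded and continuous. The function $k$ is bounded, with $k\ge k_0>0$ for large $t$. We always assume one of the following.

* **(H1)** $k$ is continuous.
* **(H2)** $k$ is nondecreasing in each variable, and is continuous outside finitely many lines $t=\text{const}$ and $q=\theta_j\in(0,1)$. Moreover $R=R(q)$ and $Z$ is continuous.

Let $p_\sigma(x,t)$ be the density of the exit time of $x+\sigma W$ from $\Omega$. The Cole-Hopf transformation (see [4,14]) gives the value function and the optimal arrival density $\pi_\sigma$:

$$e^{-u_\sigma(t,x)/\varepsilon}=\int_t^\infty p_\sigma(x,s-t)\,e^{-c_\sigma(s)/\varepsilon}ds,\qquad \pi_\sigma(x,t)=p_\sigma(x,t)\,e^{[u_\sigma(0,x)-c_\sigma(t)]/\varepsilon}.\tag{3}$$

An *equilibrium* is a distribution function $N_\sigma$ on $(0,\infty)$ with density

$$\dot N_\sigma(t)=\int\pi_\sigma(x,t)\,m_0^\sigma(dx),\tag{4}$$

where $c_\sigma$ is given by (2) with $N=N_\sigma$. Its mean control effort is

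$$\mathcal E_\sigma=\mathbb E\int_0^\tau\tfrac12|a|^2dt=\int u_\sigma(0,\cdot)\,dm_0^\sigma-\int c_\sigma\,dN_\sigma .$$

### B. Rays and the worst-seat rule

A straight ray from $x$ to the nearest exit, travelled in time $t$, has action $z(x)/t$. Let $N$ be the distribution function of a probability on $(0,\infty)$, with quantile function $t(q)$. A *rush* is an interval $[N(t-),N(t)]$ of positive length. Define

$$K_N(t)=\int_0^tk(s,N(s))\,ds,\qquad \hat R_N(t)=\max_{N(t-)\le q\le N(t)}R(t,q),\qquad c_N=K_N+\hat R_N .$$

We call $N$ a **worst-seat equilibrium** if, for almost every $q$,

$$t(q)\ \text{ minimises }\ t\mapsto Z(q)/t+c_N(t)\ \text{ on }(0,\infty).\tag{5}$$

The *discount* of rank $q$ is $D(q)=\hat R_N(t(q))-R(t(q),q)$. It is nonnegative and vanishes outside rushes.

**Theorem 1.** *An equilibrium exists for each $\sigma>0$. Every sequence of equilibria with $\sigma\to0$ has a weakly convergent subsequence. If $N_\sigma\to N$, then $N$ is a worst-seat equilibrium, $c_N$ is continuous, and:*

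1. *locally uniformly on $[0,\infty)\times\Omega$,*
$$u_\sigma(t,x)\to\min_{s>t}\Big[\frac{z(x)}{s-t}+c_N(s)\Big];$$
2. *$\sigma^2\ln\dot N_\sigma(t_\sigma(q))\to D(q)$ at each continuity point $q\in(0,1)$ of $t(\cdot)$, where $t_\sigma=N_\sigma^{-1}$;*
3. *the effort exceeds the action of the rays by the total discount:*
$$\mathcal E_\sigma\to\int_0^1\frac{Z(q)}{t(q)}\,dq+\int_0^1D(q)\,dq .$$

Items 2 and 3 describe the mechanism. Good seats are handed out within an exponentially short time, and the effort of aiming at that window cancels their advantage.

Condition (5) leads to local rules. Let

$$h(t,q)=Z(q)/t^2-k(t,q)$$

be the kinetic energy of a ray minus the waiting cost. We use the conventions $Z(0-)=Z(0)$ and $Z(1+)=Z(1)$.

**Lemma 1.** *If $N$ is a worst-seat equilibrium, then $dN$ has compact support in $(0,\infty)$, and there is a locally Lipschitz function $w$ such that:*

* **(r1)** *for a.e. $t$, with $q=N(t)$, one has $Z(q-)\le t^2[\dot w(t)+k(t,q)]\le Z(q+)$;*
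* **(r2)** *$w(t)\le R(t,N(t-))$ and $w(t)\le R(t,N(t))$ for all $t>0$;*
* **(r3)** *$w(t)\ge\hat R_N(t)$ on the support of $dN$.*

For continuous $Z$, (r1) reads $\dot w=h(t,N)$. Where arrivals are gradual one has $w=R$, so for smooth data the graph of $N$ follows the characteristics $(h-\partial_tR)\,dt=\partial_qR\,dq$. A rush $[q_-,q_+]$ at time $t$ joins two pieces of the graph according to

$$R(t,q)\le R(t,q_-)=R(t,q_+)\qquad(q_-\le q\le q_+).\tag{6}$$

### C. Selection

We call $R(q)$ *generic* if it has three properties:

* it is strictly monotone on each interval of a finite partition of $[0,1]$;
* it takes distinct values at distinct local maxima, including those at the endpoints;
* none of its local maxima is a level $\theta_j$.

**Theorem 2.** *In each of the following cases there is exactly one worst-seat equilibrium, and all equilibria converge to it as $\sigma\to0$.*

* **(A)** *(H1) holds and $h(t,\cdot)$ is strictly increasing for each $t>0$.*
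* **(B)** *$Z$ is continuous, $k$ is nondecreasing in $t$, and $R=R(q)$ is generic.*

Under (H1), case (A) holds as soon as the initial distances have no atoms and $k$ is nonincreasing in $q$. The bounded continuous function $R(t,q)$ is then arbitrary.

With a quorum and $R=0$, condition (5) may have a continuum of solutions. The noise then selects through a variational principle.

**Theorem 3.** *Assume (H2) and $R=0$. All equilibria converge to the law whose quantile function is the unique minimiser of*

$$\mathcal A[s]=\int_0^1\Big[\frac{Z(q)}{s(q)}+\int_0^{s(q)}k(t,q)\,dt\Big]dq$$

*among bounded, positive, nondecreasing functions $s$.*

For one quorum in a corridor, Theorem 3 is the rigorous counterpart of the computation in [4].

### D. Comparison with the noiseless game

The natural game at $\sigma=0$ draws tied seats by lot, as in [13]. Its equilibria, which we call *lottery equilibria*, are defined by (5) with the maximum in $\hat R_N$ replaced by the average. Matching $Z(q)$ with $t(q)$ is no restriction, by inequality (9) below.

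**Proposition 4.** *Let $Z$ be continuous and let $N$ be a worst-seat equilibrium. If $\int_0^1 D>0$ and $dN$ is not purely atomic, then $N$ is not a lottery equilibrium. In case (B), the weak noise limit is a lottery equilibrium if and only if it has no rush.*

## III. Derivation and generalisation

Rushes are exponentially short, so we need asymptotics for the first passage *density*. They are proved in Appendix A.

**Lemma 2.** *For fixed $\sigma$, $p_\sigma$ is positive, $C^1$ in $t$, and bounded on $\mathcal K\times(0,\infty)$. As $\sigma\to0$, locally uniformly on $\Omega\times(0,\infty)$,*

$$\varepsilon\ln p_\sigma\to-\frac{z(x)}t,\qquad \varepsilon\,\partial_t\ln p_\sigma\to\frac{z(x)}{t^2},\qquad \varepsilon\ln\int_0^tp_\sigma(x,s)\,ds\le-\frac{z(x)}t+o(1).$$

Existence is proved in Appendix B. Subsections A and B prove the rest of Theorem 1. We pass to subsequences freely, since the limits in items 1–3 depend only on $N$.

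### A. Sorting of the rays

The assumptions give $k_0t-C\le c_\sigma(t)\le C(1+t)$. Let $(t,x)$ range over a compact set, and consider the integral in (3). By Lemma 2, the range $1\le s-t\le2$ contributes at least $e^{-C'/\varepsilon}$. The ranges $s-t>t_+$ and $s-t<t_-$ contribute at most $e^{(C-k_0t_+)/\varepsilon}$ and $e^{(C-z(x)/t_-+o(1))/\varepsilon}$ respectively.

Hence $u_\sigma$ is locally bounded, and the last two ranges are negligible for suitable fixed $0<t_-<t_+$. In particular, $\tau\in[t_-,t_+]$ with probability tending to one, and $\tau$ is uniformly integrable.

Put $K_\sigma=K_{N_\sigma}$ and

$$\psi_\sigma(t)=\varepsilon\ln\int p_\sigma(x,t)\,e^{u_\sigma(0,x)/\varepsilon}\,m_0^\sigma(dx).$$

Equation (4) becomes

$$\varepsilon\ln\dot N_\sigma(t)=\psi_\sigma(t)-K_\sigma(t)-R(t,N_\sigma(t)).\tag{7}$$

Replacing $p_\sigma$ by $e^{-z(x)/\varepsilon t}$ changes $\psi_\sigma$ by $o(1)$, locally uniformly. The function so obtained is convex in the variable $-1/t$, with bounded slopes. We may therefore assume that:

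* $\psi_\sigma\to\psi$ and $K_\sigma\to K$ locally uniformly, with $\psi$ convex in $-1/t$;
* $N_\sigma\to N$ weakly;
* the law of $(z(X_0),\tau)$ converges to some $\Lambda$.

The law of $(X_0,\tau)$ has density

$$\rho_\sigma(x,t)=p_\sigma(x,t)\,e^{[u_\sigma(0,x)-\psi_\sigma(t)]/\varepsilon}$$

with respect to $m_0^\sigma\otimes dN_\sigma$, and $\int\rho_\sigma(x,t')\,m_0^\sigma(dx)=1$ for every $t'$. Fix $t'>0$ and $\eta>0$. The event $\rho_\sigma(X_0,\tau)\le e^{-\eta/\varepsilon}$ has probability at most $e^{-\eta/\varepsilon}$. By Markov's inequality, so does the event $\rho_\sigma(X_0,t')\ge e^{\eta/\varepsilon}$. Taking logarithms and using Lemma 2, we get

$$z(X_0)/\tau+\psi(\tau)\le z(X_0)/t'+\psi(t')+3\eta\tag{8}$$

with probability tending to one.

Letting $t'$ and $\eta$ run over the positive rationals shows that $\Lambda$ is carried by pairs $(\zeta,t)$ for which $t$ minimises $s\mapsto\zeta/s+\psi(s)$. Adding the optimality inequalities of two such pairs gives

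$$(\zeta-\zeta')(1/t-1/t')\le0.\tag{9}$$

So $\Lambda$ is the monotone coupling of its marginals, as for limits of entropic transport plans [15]. Thus

$$t(q)\ \text{ minimises }\ Z(q)/t+\psi(t)\quad\text{for a.e. }q.\tag{10}$$

Equivalently, $Z(q)$ is a subgradient of $\psi$ at $t(q)$ in the variable $-1/t$.

### B. The jump condition

We claim that

$$\psi(t)-K(t)\le R(t,N(t)),\qquad \psi(t(q))-K(t(q))\ge R(t(q),q)\tag{11}$$

at all continuity points $t$ of $N$ and $q$ of $t(\cdot)$.

If the first inequality failed, (7) would give $\dot N_\sigma\ge e^{\eta/\varepsilon}$ on a fixed neighbourhood of $t$, for some $\eta>0$. This contradicts $N_\sigma\le1$. If the second failed, (7) would give $t_\sigma'\ge e^{\eta/\varepsilon}$ on a fixed neighbourhood of $q$. This contradicts the local boundedness of $t_\sigma$.

By one-sided limits, the first inequality gives $\psi\le K+\hat R_N$ everywhere. The second applies to all interior ranks of a rush, so

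$$\psi=K+\hat R_N\quad\text{at }t(q),\ \text{for every continuity point }q.\tag{12}$$

At an atom $t$ we get $\hat R_N(t)=\psi(t)-K(t)\le R(t,N(t\pm))$. Hence $\hat R_N$ is continuous.

Next we show that $K=K_N$. Under (H1) this is dominated convergence. Under (H2) it suffices to exclude a maximal interval on which $N$ equals a constant $q\in(0,1)$. On such an interval, (10) and the continuity of $Z$ give $\psi=\text{const}-Z(q)/t$. The function $K$ is convex, because each $K_\sigma$ is. So $\psi-K$ is strictly concave there. By (11) it is at least $R(q)$ at both ends and at most $R(q)$ inside, which is impossible.

Now (10), (12) and $\psi\le c_N$ give (5). Item 2 follows from (7) and (12).

For item 1, consider the measure

$$\mu_\sigma(ds)=e^{-c_\sigma(s)/\varepsilon}ds=e^{-\psi_\sigma(s)/\varepsilon}\,dN_\sigma(s).$$

Fix $s>0$. The upper and lower limits of $\varepsilon\ln\mu_\sigma((s-\delta,s+\delta))$ both tend to $-c_N(s)$ as $\delta\to0$. At a continuity point of $N$ this follows from the first expression. At an atom it follows from the second expression and (12). Cover the range $t_-\le s-t\le t_+$ by finitely many small intervals. Item 1 then follows from (3) and Lemma 2.

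Finally, item 1 and (5) give

$$\int u_\sigma(0,\cdot)\,dm_0^\sigma\to\int_0^1\Big[\frac{Z(q)}{t(q)}+c_N(t(q))\Big]dq,$$

while, by uniform integrability,

$$\int c_\sigma\,dN_\sigma=\int_0^1\big[K_\sigma(t_\sigma(q))+R(t_\sigma(q),q)\big]dq\to\int_0^1\big[K_N(t(q))+R(t(q),q)\big]dq .$$

Subtracting gives item 3. ∎

### C. Uniqueness

*Proof of Lemma 1.* Let $G$ be the set of $q$ for which (5) holds. The bounds on $c_N$ and $Z$ confine $t(G)$ to a compact subset of $(0,\infty)$. For $q\in G$ let $U(q)$ be the minimum in (5), and put

$$\phi(t)=\sup_{q\in G}\,[U(q)-Z(q)/t],\qquad w=\phi-K_N .$$

As a function of $-1/t$, $\phi$ is convex with slopes in $[Z(0),Z(1)]$, and $Z(q)$ is a subgradient at $t(q)$. Monotonicity of subgradients gives (r1). We also have $\phi\le c_N$, with equality on $t(G)$. This gives (r2) at continuity points of $N$, and (r3) on $t(G)$, which contains every atom. Both extend by taking limits. ∎

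*Proof of Theorem 2 (A).* The argument is in the spirit of the comparison principle for viscosity solutions [16]. Take two solutions $(N_i,w_i)$, with completed graphs

$$\Gamma_i=\{(t,q):N_i(t-)\le q\le N_i(t)\}.$$

For $r>0$, the line $t+q=r$ meets $\Gamma_i$ at one point $(T_i(r),Q_i(r))$. Both coordinates are continuous and nondecreasing in $r$. The two curves agree for small and for large $r$.

Suppose that $Q_1>Q_2$, hence $T_1<T_2$, on a maximal interval $(r,r')$. The curves then share the end points $(t,q)$ and $(t',q')$, and $t<t'$.

At $(t,q)$ the curve $\Gamma_1$ immediately gains height. So $t$ lies in the support of $dN_1$, and (r3) gives $w_1(t)\ge R(t,q)$. The curve $\Gamma_2$ immediately moves right. So $q=N_2(t)$, and (r2) gives $w_2(t)\le R(t,q)$.

At $(t',q')$ the roles are exchanged: $t'$ lies in the support of $dN_2$, and $q'=N_1(t'-)$. Therefore

$$(w_1-w_2)(t)\ge0\ge(w_1-w_2)(t').$$

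But $N_1>N_2$ almost everywhere on $(t,t')$. By (r1) and the strict monotonicity of $h$, $\dot w_1>\dot w_2$ almost everywhere there. This is a contradiction. Existence and convergence follow from Theorem 1. ∎

*Proof of Theorem 2 (B).* Now $\dot w=h(t,N)$, and $h$ is strictly decreasing in $t$.

*Step 1: structure of a solution.* If $N$ were equal to $q\in(0,1)$ on a maximal interval, $w$ would be strictly concave there, contradicting (r2) and (r3). So $t(\cdot)$ extends continuously to $[0,1]$. The function $\omega(q)=w(t(q))$ satisfies

$$\omega\ge R,\qquad d\omega=h(t(q),q)\,dt(q),$$

and $\omega=R$ except in the interior of rushes. In particular $\omega=R$ at $0$ and $1$. By (6) every rush contains an interior local minimum of $R$, so there are finitely many rushes. Outside them $t(\cdot)$ is strictly increasing, and we say that the solution *slides*.

*Step 2: comparison of two solutions.* Suppose that $\delta(q)=t_2(q)-t_1(q)$ has a positive maximum, and put $h_i(q)=h(t_i(q),q)$. Where $\delta>0$ we have $h_1>h_2$. Split $[0,1]$ into finitely many intervals on each of which $R$ is strictly monotone and each solution either rushes or slides.

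If both solutions slide, then $h_1\,dt_1=dR=h_2\,dt_2$. Within $\{\delta>0\}$ and outside finitely many points, this gives $h_1>h_2\ge0$ when $R$ increases, and $h_2<h_1\le0$ when $R$ decreases. Hence, within $\{\delta>0\}$:

* $\delta$ is constant if both solutions rush;
* $\delta$ strictly increases if solution 2 slides, and either solution 1 rushes or $R$ increases;
* $\delta$ strictly decreases if solution 1 slides, and either solution 2 rushes or $R$ decreases.

*Step 3: location of the maximum.* Let $[b,b']$ be a connected component of the set where $\delta$ is maximal. Both $\omega_i$ are constant on it. If $b>0$, the second alternative holds just left of $b$. If $b'<1$, the third holds just right of $b'$. In all cases $\omega_2(b)=R(b)$ and $\omega_1(b')=R(b')$, so

$$R(b)=\omega_2(b')\ge R(b')=\omega_1(b)\ge R(b).$$

Thus $R\le R(b)=R(b')$ on $[b,b']$. The same bound holds just left of $b$, because there either $R$ increases or $R\le\omega_1=\omega_1(b)$. Likewise it holds just right of $b'$. So $b$ and $b'$ are local maxima of equal height. By genericity $b=b'$, and $b$ is not a level $\theta_j$.

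*Step 4: contradiction.* Choose $s<s'$ in $(t_1(b),t_2(b))$, away from the discontinuity times of $k$.

If $b>0$, solution 2 slides with $R$ increasing just left of $b$. There $h(s',q)\ge h_2(q)\ge0$, so $h(s',b)\ge0$. If $b=0$, (r2) gives

$$0\le w_2(t_2(0))-w_2(s')\le h(s',0)\,(t_2(0)-s'),$$

with the same conclusion. The symmetric argument for solution 1 gives $h(s,b)\le0$. This contradicts $h(s,b)>h(s',b)$. ∎

*Proof of Proposition 4.* Suppose that $N$ is an equilibrium for both rules, and let $U(q)$ and $U^\flat(q)$ be the two minimal costs. For $q<q'$ in a set of full measure, optimality places the increments of both functions between

$$\frac{Z(q')-Z(q)}{t(q')}\quad\text{and}\quad\frac{Z(q')-Z(q)}{t(q)}.$$

The increment of $U-U^\flat$ is therefore bounded in absolute value by $[Z(q')-Z(q)]\,[1/t(q)-1/t(q')]$. Summing over fine subdivisions and using the uniform continuity of $Z$ shows that $U-U^\flat$ is a.e. constant. But this difference vanishes outside rushes, and on each rush it equals the mean of $D$. This proves the first claim.

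In case (B), every rush has $\int D>0$, since $R$ is nowhere locally constant. By Step 1, a purely atomic solution would consist of the single rush $[0,1]$, which (6) and genericity exclude. Without a rush the two rules coincide. ∎

### D. Quorum without seats

We prove Theorem 3, using the subsequence of Subsection A. Here $c_N=K$ is convex, so $\zeta/t+K(t)$ has a unique minimiser $\Theta(\zeta)$, continuous in $\zeta$. By (5), $t(q)=\Theta(Z(q))$. Since $\Lambda$ is the law of $(Z(q),t(q))$, we get $\tau-\Theta(z(X_0))\to0$ in probability.

Write $z(X_0)=Z_\sigma(Y)$, where $Z_\sigma$ is the quantile function of $z(X_0)$. We take $Y$ uniform on $(0,1)$ and conditionally independent of $\tau$ given $X_0$. Then $\tau-t(Y)\to0$ in probability.

The rank $Q=N_\sigma(\tau)$ is also uniform, and $\tau-t(Q)\to0$ in probability. The functions $\kappa_\sigma(q)=k(t_\sigma(q),q)$ are bounded and nondecreasing. Along a subsequence they converge a.e. to some $\kappa$ with

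$$k(t(q)-,q)\le\kappa(q)\le k(t(q)+,q).$$

By (3),

$$\varepsilon\,\partial_t\pi_\sigma=[\varepsilon\,\partial_t\ln p_\sigma-k(t,N_\sigma(t))]\,\pi_\sigma .$$

Integrate this against a fixed smooth cutoff, compactly supported in $(0,\infty)$ and equal to one on $[t_-,t_+]$. The left side gives $O(\varepsilon)$, uniformly in $x$. By Lemma 2, for every bounded measurable $s$,

$$\mathbb E[s(Y)\kappa_\sigma(Q)]\to\int_0^1s\,\frac{Z}{t^2}\,dq .$$

If $s$ is nondecreasing, the rearrangement inequality bounds the left side by $\int s\,\kappa_\sigma\,dq$. For $s=t$ the left side equals $\int t\,\kappa_\sigma\,dq+o(1)$, because $t(Y)-t(Q)\to0$ in probability. Hence

$$\int_0^1\Big(\kappa-\frac Z{t^2}\Big)(s-t)\,dq\ge0 .$$

The integrand of $\mathcal A$ is strictly convex in $s(q)$, and $\kappa-Z/t^2$ is a subgradient at $t(q)$. So $\mathcal A[s]>\mathcal A[t]$ unless $s=t$ a.e. This identifies every subsequential limit. ∎

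### E. General running costs

The worst-seat rule does not depend on the rays being straight. Let $\Omega$ be a bounded connected domain of class $C^2$. Replace $k$ by a bounded continuous function $V(t,x,m)$, where $m$ ranges over the sub-probability measures on $\bar\Omega$ with the weak topology. Assume $V\ge k_0>0$ for large $t$, and keep the assumptions on $R$ and $m_0^\sigma$.

A *trip* is a pair $(\xi,\tau)$, where $\xi$ is a continuous path in $\bar\Omega$ that stays at one point of $\partial\Omega$ from time $\tau$ on. We use the distance $\|\xi-\xi'\|_\infty+|\tau-\tau'|$. For a law $P$ on trips, put $N(t)=P(\tau\le t)$, $m_t=P(\xi(t)\in\cdot\,,\tau>t)$, and

$$I=\tfrac12\int_0^\tau|\dot\xi|^2ds,\qquad F_P=\int_0^\tau V(s,\xi(s),m_s)\,ds .$$

As in (3), $P$ is an equilibrium at noise $\sigma$ if it has initial law $m_0^\sigma$ and, given the starting point $x$, it is the law of the stopped path $x+\sigma W$ reweighted by $e^{-[F_P+R(\tau,N(\tau))]/\varepsilon}$.

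**Theorem 5.** *In this setting equilibria exist, and every sequence of them with $\sigma\to0$ has a weakly convergent subsequence. Every limit $P$ is carried by trips that minimise $I+F_P+\hat R_N(\tau)$ among all trips with the same starting point.*

*Proof.* Existence is shown in Appendix B.

*Step 1: weighted passage densities.* Let $F$ be a function of trips that is bounded and uniformly continuous on each set $\{\tau\le t\}$. For the free motion, we claim that $\mathbb E_x[e^{-F/\varepsilon};\tau\in dt]$ has a density $p^F_\sigma$ with

$$\varepsilon\ln p_\sigma^F(x,t)\to-A^F(x,t),\qquad A^F(x,t)=\min\{I+F:\ \xi(0)=x,\ \tau=t\},\tag{13}$$

locally uniformly on $\Omega\times(0,\infty)$, and that $A^F$ is continuous.

Cut the path when it leaves a small ball $B_r(x)$. The exit time has the density $f_r$ of Appendix A. It is independent of the remaining trip $(\xi',\tau')$, which starts uniformly on the sphere. Replace the first piece by a segment travelled at constant speed. This changes $F$ into a functional $\tilde F$ with $|F-\tilde F|\le\eta_r$, where $\eta_r\to0$ as $r\to0$. Up to a factor $e^{\pm\eta_r/\varepsilon}$,

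$$p_\sigma^F(x,t)=\mathbb E\big[f_r(t-\tau')\,e^{-\tilde F/\varepsilon};\ \tau'<t\big],$$

where the segment has duration $t-\tau'$.

For bounded $\tau'$, the trip $(\xi',\tau')$ obeys a large deviation principle with rate $I$ on the trips starting from the sphere. This is the usual consequence of Schilder's theorem [17]. The upper bound holds because the constraints defining a trip are closed. For the lower bound, one pushes the path slightly into $\Omega$ and then lets it cross the $C^2$ boundary.

By (14) below and Varadhan's lemma, $-\varepsilon$ times the logarithm of the expectation tends to

$$\min\Big[\frac{r^2}{2(t-\tau')}+I(\xi',\tau')+\tilde F\Big].$$

The same holds along any sequence $(x_\sigma,t_\sigma)\to(x,t)$, so the convergence is locally uniform and the limit is continuous. Straightening does not increase $I$, so this minimum is within $\eta_r$ of $A^F$. Letting $r\to0$ proves the claim.

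*Step 2: arrival times.* The localisation $\tau\in[t_-,t_+]$ holds as before. The normalised weights are at most $e^{C/\varepsilon}$, and free paths are exponentially tight. So a subsequence $P_\sigma$ converges to some $P$. Then $m_s^\sigma\to m_s$ at continuity points of $N$, and $F_{P_\sigma}\to F:=F_P$ uniformly on each set $\{\tau\le t\}$.

Repeat the proofs of (8), (11) and (12), with the weighted density in place of $p_\sigma$, with $A^F(x,t)$ in place of $z(x)/t$, and with $K=0$. Compactness of $\psi_\sigma$ now follows from the continuity of $A^F$. We find that, $P$-almost surely, $\tau$ minimises $A^F(\xi(0),\cdot)+\hat R_N$.

*Step 3: paths.* On trips with $\xi(0)\in\mathcal K$ and $\tau\in[t_-,t_+]$, put $J=I+F-A^F(\xi(0),\tau)$, and put $J=\infty$ elsewhere. Then $J$ is nonnegative and lower semicontinuous. It is therefore an increasing limit of bounded Lipschitz functions $J_n\ge0$.

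Since $J_n\le J$, we have $A^{F-J_n}\ge A^F$ on $\mathcal K\times[t_-,t_+]$. By (13), on this set

$$\mathbb E_{P_\sigma}\big[e^{J_n/\varepsilon}\mid\xi(0),\tau\big]\le e^{o(1)/\varepsilon}.$$

Hence $J_n\to0$ in $P_\sigma$-probability as $\sigma\to0$, for each $n$. It follows that $J=0$ holds $P$-almost surely. Together with Step 2 this proves the theorem. ∎

## IV. Application to the seminar problem

### A. A single office

Let all agents start, in the limit, at the same distance $\ell$, so that $Z\equiv z=\ell^2/2$. Take $k>0$ constant and

$$R(q)=\eta(q-q_0)^2,\qquad \eta>0,\quad 0<q_0<\tfrac12 .$$

Agents thus dislike being first, and dislike being last even more. Case (B) applies. The limit is the solution $t(q)\le\sqrt{z/k}$ of

$$\frac z{t(q)}+k\,t(q)=2\sqrt{zk}+R(1)-\max\{R(0),R(q)\}.$$

Indeed, $z/t+c_N(t)$ is then constant on $[t(0),t(1)]$ and larger elsewhere. This homogeneous case can also be solved by quadrature, as in [14].

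The ranks $[0,2q_0]$ form a rush, and the anomalous effort is

$$\int_0^1D\,dq=\tfrac43\eta q_0^3 .$$

In the lottery game, an initial rush that is immediately followed by gradual arrivals must have its mean seat cost equal to the cost of its last seat. Its size is then $3q_0/2$. The weak noise rush is larger by one third.

### B. A spread-out population

Differences between the agents work against rushes, but need not prevent them. Let $L=\sqrt{2Z}$ be the quantile function of the initial distance.

**Proposition 6.** *Assume case (B), with $k>0$ constant. Let $q_0\in(0,1)$ be a local minimum of $R$, near which $R$ is $C^2$ and $L$ is $C^1$. Put $t_0=L(q_0)/\sqrt{2k}$. If*

$$4t_0R''(q_0)>L'(q_0)^2,$$

*then $q_0$ is interior to a rush. The limit then has positive anomalous effort and is not a lottery equilibrium.*

The condition says that the characteristics spiral around $(t_0,q_0)$. A similar mechanism produces pooling in Bernheim's model of conformity [18].

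*Proof.* Suppose that $q_0$ is not interior to a rush. By (6) it is not an end of one, so the solution slides near $q_0$. Then $w$ has a local minimum at $t(q_0)$, which forces $h=0$ there, that is, $t(q_0)=t_0$.

For small $s>0$ put $y(s)=N(t_0+s)-q_0$. With derivatives taken at $(t_0,q_0)$, the identity $w=R(N)$ gives

$$\tfrac12R''\,y(s)^2(1+o(1))=\int_0^s\big[\partial_qh\;y(s')+\partial_th\;s'+o(y(s')+s')\big]ds'.$$

Here $\partial_qh=LL'/t_0^2\ge0$ and $\partial_th=-L^2/t_0^3<0$. Since $y$ increases, the right side is at most $Cs\,y(s)$. So $\lambda=\limsup_{s\to0}y(s)/s$ is finite. Dividing by $s^2$ gives

$$R''\lambda^2\le\partial_qh\,\lambda+\partial_th .$$

This requires $(\partial_qh)^2\ge4R''|\partial_th|$, that is, $L'^2\ge4t_0R''$, a contradiction. The last assertion follows from Proposition 4 and its proof. ∎

### C. Coupling the quorum and the seats

In the seminar problem the meeting starts at $T=\inf\{t\ge\bar t:N(t)\ge\theta\}$, with $0<\theta<1$, and

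$$c(t)=\alpha(t-\bar t)_++\beta(t-T)_++\gamma(T-t)_+,\qquad\alpha>\gamma>0,\quad\beta>0 .$$

Up to the additive constant $\gamma T$, this is (2) with $R=0$ and

$$k(t,q)=\begin{cases}-\gamma,&t<\bar t,\\ \alpha-\gamma,&t\ge\bar t,\ q<\theta,\\ \alpha+\beta,&t\ge\bar t,\ q\ge\theta .\end{cases}$$

If $Z$ is continuous, (H2) holds. The starting time then converges in any dimension: by Theorem 3 without seats, and by Theorem 2 (B) with a generic seat cost.

Take a single office at distance $\ell>a^{(0)}\bar t$, where $a^{(0)}=\sqrt{2(\alpha+\beta)}$ and $a^{(2)}=\sqrt{2(\alpha-\gamma)}$. At $\sigma=0$, a simultaneous arrival at any time in $[\ell/a^{(0)},\ell/a^{(2)}]$ is an equilibrium. Without seats, $t(q)=\Theta(Z)$ is constant, and Theorem 3 selects

$$\ell^2/T^2=\theta\,(a^{(2)})^2+(1-\theta)\,(a^{(0)})^2,$$

in agreement with Eq. (44) of [4]. An arbitrarily weak generic preference for seats changes this answer by a finite amount.

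**Proposition 7.** *In this single-office problem, add the seat cost $\eta R_0(q)$, where $\eta>0$ and $R_0$ is generic with its maximum at $q^*$. As $\eta\to0$, the weak noise limit $T_\eta$ of the starting time satisfies*

$$T_\eta=\frac{\ell}{a^{(0)}}+O(\sqrt\eta)\ \text{ if }q^*>\theta,\qquad T_\eta=\frac{\ell}{a^{(2)}}+O(\sqrt\eta)\ \text{ if }q^*<\theta .$$

*Proof.* By (6) and genericity, $q^*$ belongs to no rush. So $N$ is continuous at $t^*=t(q^*)$, with value $q^*\ne\theta$. By (r2) and (r3), $w$ attains its maximum $\eta R_0(q^*)$ at $t^*$.

Since $\dot w>0$ for $t<\ell/a^{(0)}$, we have $t^*>\bar t$. Hence $h(t^*,q^*)=0$, which gives $t^*=\ell/a^{(0)}$ or $t^*=\ell/a^{(2)}$ in the two cases. As $K_N$ is convex,

$$\frac{z\,(t(q)-t^*)^2}{t(q)\,(t^*)^2}\le w(t^*)-w(t(q))\le\eta\,(\max R_0-\min R_0).$$

Take $q=\theta$. ∎

The limits $\sigma\to0$ and $\eta\to0$ therefore do not commute. The crowd follows the agent who gets the worst seat, and is driven to an edge of the fan of focusing rays. These edges are the lines on which the WKB prefactor of [5] diverges.

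## V. Conclusion

For the games considered here, the coupled system has a leading-order description by classical rays, supplemented by the jump condition (6) wherever they focus. This condition comes from the noise and differs from random tie-breaking. Under the hypotheses of Theorem 2 it selects a single limit without any monotonicity of the seat cost.

We have not obtained WKB prefactors or convergence rates, and we do not claim uniqueness at fixed $\sigma>0$. For the general running costs of Theorem 5, we prove the worst-seat rule but not uniqueness of the limit.

## Appendix A: First passage densities

Let $S$ be the exit time of a standard Brownian motion from the unit ball, started at its centre. It is a sum of independent exponential variables with rates $j_n^2/2$, where the $j_n$ are the positive zeros of the Bessel function $J_{d/2-1}$ [19]. Its density $g$ is therefore log-concave, smooth on $\mathbb R$ with bounded derivatives, and positive exactly on $(0,\infty)$. In particular it is nondecreasing near $0$, so for small $s$

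$$\frac{\mathbb P(S\le s)}{s}\le g(s)\le\frac{\mathbb P(S\le(1+\eta)s)}{\eta s}.$$

Schilder's theorem gives $s\ln\mathbb P(S\le s)\to-\frac12$ as $s\to0$. Hence $s\ln g(s)\to-\frac12$. By concavity, $(\ln g)'(s)$ lies between the difference quotients of $\ln g$ on $[(1-\eta)s,s]$ and $[s,(1+\eta)s]$. Hence $s^2(\ln g)'(s)\to\frac12$.

The exit time of $\sigma W$ from a ball of radius $r$ has density $f_r(t)=\varepsilon r^{-2}g(\varepsilon t/r^2)$. Uniformly for bounded $t>0$ and for $r$ in a compact subset of $(0,\infty)$,

$$f_r(t)=\frac{\varepsilon}{r^2}\exp\Big[-(1+o(1))\frac{r^2}{2\varepsilon t}\Big],\qquad \varepsilon f_r'(t)=(1+o(1))\frac{r^2}{2t^2}f_r(t).\tag{14}$$

Take $r=\ell(x)$. By rotational symmetry, the exit time and exit point of $B_r(x)$ are independent. The strong Markov property then gives $p_\sigma(x,\cdot)=f_r*\nu$, where $\nu$ is the law, possibly defective, of the remaining time needed to reach the room.

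Fix $\eta,\delta>0$, and let $x$ range over a compact set. By compactness and the assumption on the room, there is $\rho\in(0,\eta]$ such that each nearest exit lies within $\eta$ of the centre of a ball of radius $\rho$ inside the room. The exit point of $B_r(x)$ lies within $\eta$ of a given nearest exit with probability bounded below. Considering the position a time $\delta$ later gives

$$\nu([0,\delta])\ge C_\eta^{-1}(\varepsilon\delta)^{-d/2}e^{-9\eta^2/2\varepsilon\delta}.$$

As $\eta$ is arbitrary, $\varepsilon\ln\nu([0,\delta])\to0$ for every $\delta>0$, uniformly in $x$.

The assertions of Lemma 2 at fixed $\sigma$ follow from the convolution formula and this positive lower bound. Moreover

$$\nu([0,\delta])\min_{[t-\delta,t]}f_r\le p_\sigma(x,t)\le\max_{[0,t]}f_r,$$

which gives the first and third estimates. By (14), remaining times larger than $\delta$ contribute at most $e^{-[z(x)/(t-\delta)+o(1)]/\varepsilon}$ to $p_\sigma$ and to $\varepsilon\partial_tp_\sigma$. This is negligible compared with $p_\sigma$. The second estimate follows from (14) on letting $\delta\to0$. ∎

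## Appendix B: Existence at positive noise

Fix $\sigma$. For any distribution function $N$, the cost (2) satisfies $k_0t-C\le c(t)\le C(1+t)$. The probability that the free motion exits before time $1$ is bounded below on $\mathcal K$. So $u_\sigma(0,\cdot)$ is bounded on $\mathcal K$, uniformly in $N$. The right side of (4) therefore lies between

$$\underline n(t)=C_\sigma^{-1}e^{-Ct/\varepsilon}\int p_\sigma(x,t)\,m_0^\sigma(dx)>0\qquad\text{and}\qquad\bar n(t)=C_\sigma e^{-k_0t/\varepsilon}.$$

The distribution functions with density between $\underline n$ and $\bar n$ form a non-empty convex set, compact in the uniform norm. Equations (2)–(4) map this set into itself. Its elements are strictly increasing, so each graph meets the discontinuity lines of $k$ at finitely many points. The map is thus continuous by dominated convergence, and Schauder's theorem gives an equilibrium.

For Theorem 5, use instead the laws on trips whose density with respect to the free law is at most $C_\sigma$. This set is convex and weakly compact, and it is stable under the reweighting map when $C_\sigma$ is large. If $P_n\to P$ within it, then $F_{P_n}\to F_P$ and $N_n\to N$ pointwise, because $\tau$ has no atoms. Dominated convergence gives continuity, and Schauder's theorem applies again. ∎
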